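# Expected-Discrepancy Targeting Can Delay Detection: Worst-Case Limits and a Logarithmic Repair for Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that samples where a model and its alternatives are expected to disagree can still be slow to refute that model. We compare the expected-discrepancy (ED) rule of Choudhary (2026) with the best adaptive design and the best valid test. Actions and outcomes are finite, the truth belongs to a class of $N$ stationary laws, and the level is $\alpha\le1/10$. With uniform priors and outcome probabilities bounded below, the worst-case ratio of ED's mean detection time to the optimum is $N/\alpha$ up to logarithmic factors. For each fixed $\alpha$ it is $\Theta(N\log N)$. In our example the gated rule has vanishing power after order $N\log N$ observations, although its own base policy rejects after $O(\log(1/\alpha))$ on average. Changing the score, with the same detector, lowers the ratio to $O(\log N)$ uniformly over priors, levels, action costs and positive outcome distributions. This guarantee extends to active hypothesis identification, where the earlier ratios known to us depend on a noise or separation parameter. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure improves its order for all instances and levels. These are worst-case results with large constants.

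## 1 Introduction

Reserving experiments for model checking helps only if they are well aimed. Choudhary (2026) aims them by expected discrepancy: the posterior mean divergence from a member of an expanded model to the working model's predictive. That paper reports substantial gains in several settings and losses in others. Its detection theorems assume that the chosen experiments separate the truth from the working model, and it leaves open whether ED chooses such experiments.

A coin shows what can go wrong. Two working hypotheses give it success probabilities $1/4$ and $3/4$, while every alternative gives it $1/2$. A short run of tosses refutes both working hypotheses. Their average, however, predicts the coin exactly. ED therefore values the coin only through the posterior weight of the working model, which is small in a large library. An almost useless experiment can outrank it.

We determine how slow ED can be and how far any efficient replacement can improve on it.

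1. **The worst case of ED** (Section 5). With uniform priors and outcome probabilities at least $1/4$, its worst-case ratio to the optimal mean detection time lies, up to constants, between
$$\frac{N\log N}{\alpha\log^{3/2}(1/\alpha)}\qquad\text{and}\qquad\frac N\alpha\log\frac N\alpha$$
for large $N$. The upper bound proves eventual detection without an assumption on the chosen targets. The lower-bound example also shows that ED overrides can remove the power of a successful base policy.
2. **A logarithmic repair** (Section 6). A different one-step score is within $O(\log N)$ of the optimum. The bound involves no separation parameter, and an arbitrary base policy may be interleaved with the rule.
3. **Limits of further improvement** (Section 7). A better order is computationally hard when the level is part of the input. At any fixed level, it is impossible for the universal-inference detector under every design and numerator.

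**Scope.** All results concern a finite class containing the truth, finite action and outcome sets, and $\alpha\le1/10$. We report no experiments. The counterexample is constructed and does not contradict the empirical findings of Choudhary (2026).

## 2 Related work

**Discrepancy targeting.** Posterior-weighted divergence criteria go back to Box and Hill (1967). Choudhary (2026) shows that alternatives can cancel in their predictive average, and adopts ED to avoid this. Our example moves the cancellation into the working model, which ED still averages. The detector is a sequential form of universal inference (Wasserman et al., 2020).

**Active hypothesis testing.** Chernoff (1959) and Naghshvar and Javidi (2013) give asymptotically optimal procedures as errors become rare. A recent preprint studies lower-order terms in that regime (arXiv:2612.34882). We ask for a ratio that is uniform over instances and levels.

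For noiseless identification, an $O(\log N)$ ratio is known with arbitrary priors and costs (Gupta et al., 2017; Navidi et al., 2020), and this order is hard to improve (Chakaravarthy et al., 2011). With noise, the guarantee of Golovin et al. (2010) depends on the least probable noise realization. Those of Chen et al. (2015, 2017) depend on a noise parameter. The closest result is that of Gan et al. (2021), whose fully adaptive ratio is polylogarithmic in $N$ but also grows with $\log(1/\alpha)$ and with the inverse of the smallest nonzero separation. Theorem 7 has neither dependence.

**Tools.** For a single candidate truth, the tempered affinity in our score appears in Kartik et al. (2022). Hellinger comparison with a reference law follows the decision-estimation literature (Foster et al., 2021; Chen et al., 2024), which bounds minimax quantities. Trading information against immediate progress is the idea of Russo and Van Roy (2018). Level-set accounting comes from min-sum covering (Feige et al., 2004; Navidi et al., 2020), and square-root posteriors are standard (Zhang, 2006). Our contribution is the two-sided analysis of ED and the uniform approximation guarantee.

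## 3 Setup

A *law* $g$ assigns to each action $a$ a strictly positive outcome distribution $g_a$. Each outcome is drawn afresh given its action, and $L_{g,t}$ is the likelihood of the first $t$ outcomes.

An instance has a class $\mathcal M$ of $N$ laws, each with a label $j(g)$. At least two labels occur, and laws with different labels differ at some action. A prior $\pi$ has support $\mathcal H\subseteq\mathcal M$, and action $a$ costs $c(a)>0$. Fix $0<\alpha\le1/10$ and put $b=\log(1/\alpha)>2$. The letter $C$ denotes absolute constants.

A *procedure* chooses actions predictably, possibly at random, and may stop at a time $\tau$ to announce a label. It is *valid* if, under each $g\in\mathcal M$, it announces a wrong label with probability at most $\alpha$. Write $T_h$ for its expected total cost under $h$. Its *cost* is $\sum_h\pi(h)T_h$, and $\mathrm{OPT}$ is the infimum over valid procedures. This infimum is finite, since uniform sampling separates laws with different labels.

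In *model checking*, $\mathcal M$ is the disjoint union of a working model $\Theta$ and the alternatives $\mathcal H$, labelled "adequate" and "inadequate". In *identification*, $\mathcal H=\mathcal M$ and all labels are distinct.

**Detector.** Let $Q_t=N^{-1}\sum_{g\in\mathcal M}L_{g,t}$. Stop and announce a label $j$ carried by a member of $\mathcal H$ as soon as
$$
Q_t\ \ge\ \alpha^{-1}\max_{g:\,j(g)\ne j}L_{g,t}. \tag{1}
$$
A wrong announcement under $g$ requires $Q_t/L_{g,t}\ge1/\alpha$, so Ville's inequality gives validity under any policy. In model checking, (1) is the source paper's test $E_t=Q_t/\max_\Theta L_{\theta,t}\ge1/\alpha$, with expansion $\mathcal M$. It only ever rejects, as do the model-checking comparators in our examples.

**The ED rule.** Let $\tilde w_t$ be the posterior on $\mathcal M$ and $p_t$ the posterior predictive of $\Theta$, both from uniform priors. The rule maximizes
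$$
\mathrm{ED}_t(a)=\sum_{g\in\mathcal M}\tilde w_t(g)\,\mathrm{KL}(g_a\|p_{t,a})
$$
and breaks ties uniformly at random.

**Overrides.** A rule may control only some steps. Any predictable mechanism may select those steps, and any base policy may choose the other actions. All observations enter the posteriors and the detector. The rule's *charged cost* is the expected cost of its own steps before stopping, with the truth drawn from $\pi$.

Finally, for $0<\lambda\le1/2$ define
$$
\psi_\lambda(P,P')=1-\sum_yP(y)^{1-\lambda}P'(y)^\lambda\in[0,1).
$$
Then $\psi_{1/2}(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|_2^2$, which is at most half the KL divergence in either direction.

## 4 What a fast procedure implies about single experiments

Fix a procedure and a budget, and halt the procedure before any observation that would exceed the budget. Let $\mathbb P_r$ be the distribution of its transcript, including private randomness, under a law $r$. This law need not belong to $\mathcal M$. Set $Z_\lambda(r,r')=\sum_t\psi_\lambda(r_{a_t},r'_{a_t})$, summed over the observations in the transcript.

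**Proposition 1 (Change of measure).** *For any laws $r,r'$:*

*(i) $\mathrm{TV}(\mathbb P_r,\mathbb P_{r'})\le\frac1{40}+3200\,\mathbb E_rZ_{1/2}(r,r')$.*

*(ii) If $1/b\le\lambda\le1/2$ and an event $F$ has $\mathbb P_r(F)\ge0.7$ and $\mathbb P_{r'}(F)\le\alpha$, then $\mathbb E_rZ_\lambda(r,r')\ge0.0018$.*

*Proof.* Fix $s\in(0,1)$ and halt also before any observation that would take $Z_\lambda$ above $s$. Let $W$ be the likelihood ratio of $r'$ to $r$ on this shorter transcript, and let $\psi_t$ be its summands. Optional stopping gives $\mathbb E_r[W^\lambda/\prod_t(1-\psi_t)]=1$. Since $\prod_t(1-\psi_t)\ge1-s$,
$$
\mathbb E_rW^\lambda\ge1-s. \tag{2}
$$
For any event $F$, the shorter transcript determines $F'=F\cap\{Z_\lambda\le s\}$.

For (i), take $\lambda=1/2$. By (2), the shorter transcripts have total variation distance at most $\sqrt{2s}$. Hence
$$\mathbb P_r(F)-\mathbb P_{r'}(F)\le\sqrt{2s}+\mathbb P_r(Z_{1/2}>s).$$
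Choose $s=1/3200$ and apply Markov's inequality.

For (ii), take $s=0.03$. Hölder's inequality on $F'$ and on its complement gives
$$
0.97\le\alpha^\lambda+\mathbb P_r(F'^c)^{1-\lambda}\le e^{-1}+\mathbb P_r(F'^c)^{1/2}.
$$
Thus $\mathbb P_r(F'^c)\ge0.36$, and so $\mathbb P_r(Z_\lambda>0.03)\ge0.06$. ∎

The next statement says that, at every posterior, some experiment either distinguishes the candidate truths or separates their common prediction from its rivals. Put $\kappa=10^{-7}$.

**Proposition 2 (Progress).** *Let a valid procedure have finite expected costs $T_h$, $h\in\mathcal H$. Let $w$ be a distribution on $\mathcal H$ and let $x>0$ satisfy $w\{h:T_h\le x\}\ge1/2$. For every law $q$ and every $\lambda\in[1/b,1/2]$, at least one of the following holds.*

*(a) $\max_a\mathbb E_{h\sim w}\psi_{1/2}(q_a,h_a)/c(a)\ge\kappa/x$.*

*(b) Some label $j$ has $w$-mass at least $3/4$, and every distribution $v$ on the laws with other labels satisfies $\max_a\mathbb E_{g\sim v}\psi_\lambda(q_a,g_a)/c(a)\ge\kappa/x$.*

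*Proof.* Use the budget $10x$, and suppose that (a) fails. Under $\mathbb P_q$ the actions do not depend on $h$, so $\mathbb E_{h\sim w}\mathbb E_qZ_{1/2}(q,h)\le10\kappa$. Proposition 1(i) gives
$$
\mathbb E_{h\sim w}\mathrm{TV}(\mathbb P_q,\mathbb P_h)\le1/20. \tag{3}
$$
Some $h$ with $T_h\le x$ therefore has $\mathrm{TV}(\mathbb P_q,\mathbb P_h)\le0.1$.

Let $F$ be the event that $j=j(h)$ is announced within the budget. Validity and Markov's inequality give $\mathbb P_h(F)\ge0.8$, so $\mathbb P_q(F)\ge0.7$. Every $g$ with another label has $\mathbb P_g(F)\le\alpha$, and hence $\mathrm{TV}(\mathbb P_q,\mathbb P_g)\ge0.6$. By (3), such laws have $w$-mass at most $1/12$.

Proposition 1(ii) gives $\mathbb E_qZ_\lambda(q,g)\ge0.0018$ for each of these $g$. Averaging over $v$,
$$0.0018\le10x\,\max_a\mathbb E_{g\sim v}\psi_\lambda(q_a,g_a)/c(a),$$
which proves (b). ∎

In the upper bounds below, fix any valid reference procedure of finite cost. Validity forces $T_h>0$. Let $w_t$ be the posterior on $\mathcal H$ from $\pi$, put $\mathcal H_x=\{h:T_h>x\}$, and let $x_t$ be the least $x$ with $w_t(\mathcal H_x)\le1/2$. Then
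$$
x_t=\int_0^\infty\mathbf 1\{w_t(\mathcal H_x)>1/2\}\,dx,
\qquad
\sum_h\pi(h)T_h=\int_0^\infty\pi(\mathcal H_x)\,dx. \tag{4}
$$
These quantities enter only the analysis.

## 5 Worst-case limits of expected-discrepancy targeting

This section concerns model checking with unit costs and uniform $\pi$. Write $m=|\mathcal H|$ and $\omega_t=\tilde w_t(\mathcal H)$.

**Theorem 3 (Upper bound for ED).** *If all outcome probabilities are at least $p_{\min}$, the charged cost of the ED rule is at most*
$$
C\,\frac N\alpha\,\log\!\Big(\frac N{\alpha p_{\min}}\Big)\,\mathrm{OPT}.
$$

*Proof.* Let $\mathbb Q$ be the joint distribution with the truth uniform on $\mathcal M$, and put $e_t=\mathrm{ED}_t(a_{t+1})$. Let $\tilde q_t$ be the predictive of $\tilde w_t$. Then $e_t$ is the sum of $\mathbb E_{g\sim\tilde w_t}\mathrm{KL}(g_a\|\tilde q_{t,a})$ and $\mathrm{KL}(\tilde q_{t,a}\|p_{t,a})$ at $a=a_{t+1}$.

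Under $\mathbb Q$, the first term is the expected decrease in the entropy of $\tilde w_t$. The second is the expected increase in $\log(Q_t/\bar L_t)$, where $\bar L_t$ is the mean likelihood over $\Theta$. This log ratio is always at least $\log(|\Theta|/N)$. Before $\tau$ it is at most $\log(|\Theta|/\alpha)$, and one step raises it by at most $\log(1/p_{\min})$. Consequently, for every stopping time $\sigma$,
$$
\mathbb E_{\mathbb Q}\sum_{\sigma\le t<\tau}e_t\le K\,\mathbb Q(\sigma<\infty),
\qquad K=\log\frac{N^2}{\alpha p_{\min}}. \tag{5}
$$

Apply Proposition 2 with $w=w_t$, $q=p_t$, $\lambda=1/2$, and $v$ the working posterior. On a step chosen by ED, it gives
$$e_t\ge2\kappa\min(\omega_t,1-\omega_t)/x_t.$$
Before rejection, $1-\omega_t\ge\max_\Theta L_{\theta,t}/(NQ_t)>\alpha/N$. On ED steps, therefore,
$$
\omega_t\le\frac{e_tx_t}{2\kappa}\Big(1+\frac N\alpha\mathbf 1\{\omega_t>1/2\}\Big). \tag{6}
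$$
The charged cost equals $N/m$ times the $\mathbb Q$-expectation of the sum of $\omega_t$ over ED steps before $\tau$.

Let $\Sigma=\sum_hT_h$. Since $x_t\le\Sigma$, (5) gives $\mathbb E_{\mathbb Q}\sum_{t<\tau}e_tx_t\le K\Sigma$.

If $\omega_t>1/2$ and $w_t(\mathcal H_x)>1/2$, then $\tilde w_t(\mathcal H_x)>1/4$. By Ville's inequality, this ever happens with probability at most $4|\mathcal H_x|/N$. Apply (5) at the first such time and integrate over $x$ using (4):
$$
\mathbb E_{\mathbb Q}\sum_{t<\tau}e_tx_t\mathbf 1\{\omega_t>1/2\}\le4K\Sigma/N.
$$
By (6), the charged cost is at most $\frac{3NK}{\kappa\alpha}\cdot\frac\Sigma m$. Take the infimum over reference procedures. ∎

An exploration floor with divergent sum calls ED infinitely often unless the test rejects. Theorem 3 thus gives almost sure rejection under every $h\in\mathcal H$, for any base policy. The pointwise separation premise in the source paper's forced-targeting result is unnecessary for ED. The polynomial factor, however, is real.

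**Theorem 4 (Lower bound for ED).** *Let $N=2^k+2$ with $k\ge16$. There is an instance with two working laws and binary outcomes, with all probabilities in $[1/4,3/4]$, on which the ED rule controlling every step has cost at least*
$$
\frac{N\log N}{C\,\alpha\log^{3/2}(1/\alpha)}\,\mathrm{OPT}.
$$

*Proof.* Let $m=2^k$. The actions are a coin $\star$ and probes $z\in\{0,1\}^k$. The success probabilities are

| | $\star$ | $z$ |
|---|---|---|
| $\theta_+$ | $3/4$ | $1/2$ |
| $\theta_-$ | $1/4$ | $1/2$ |
| $h\in\{0,1\}^k$ | $1/2$ | $1/2+\varepsilon(-1)^{h\cdot z}$ |

Put $d_\star=\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/2))$. For an integer $J\ge0$ with $(4/3)^J\le1/(2\alpha)$, choose $\varepsilon>0$ so that
$$
d:=\mathrm{KL}(\mathrm{Ber}(1/2+\varepsilon)\|\mathrm{Ber}(1/2))=\frac{7d_\star}{3m}\Big(\frac34\Big)^J.
$$
Then $2\varepsilon^2\le d<1/32$.

*The coin suffices.* Suppose $\star$ is played $t$ times, and successes exceed failures by $D_t$. Relative to a fair coin, the larger working likelihood is $(3/4)^{t/2}3^{|D_t|/2}$. If $|D_t|\le t/8$, then $\log E_t\ge0.075t-\log2$. Under every alternative, Hoeffding's inequality gives $\mathbb P(\tau>t)\le2e^{-t/128}$ for $t\ge14\log(2/\alpha)$. Hence $\mathrm{OPT}\le Cb$.

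*The scores.* Let $\Lambda$ be the likelihood ratio of the probe outcomes against fair coins, averaged over $h$. At every history, all probes have the same score $\omega_td$.

If the coin's successes and failures are unequal, then $p_{t,\star}$ is at least $1/8$ from fair. Pinsker's inequality gives $\mathrm{ED}_t(\star)\ge\omega_t/32$, so ED plays $\star$.

If the coin has $i$ successes and $i$ failures, then $p_{t,\star}$ is fair and $\mathrm{ED}_t(\star)=(1-\omega_t)d_\star$. Here $(1-\omega_t)/\omega_t=2(3/4)^i/(m\Lambda)$, so
$$
\frac{\mathrm{ED}_t(\star)}{\mathrm{ED}_t(z)}=\frac6{7\Lambda}\Big(\frac43\Big)^{J-i}. \tag{7}
$$

*Entering the trap.* Until a probe is played, $\Lambda=1$, and (7) exceeds one for $i<J$. The first $2J$ actions are therefore $\star$. During these steps $E_t\le(4/3)^{t/2}<1/\alpha$. With probability $\binom{2J}J4^{-J}\ge1/(2\sqrt{J+1})$ they end with equal counts, independently of $h$.

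From then on, while $|\Lambda-1|<1/7$, the ratio (7) is below one and ED plays a uniformly random probe. Meanwhile $E_t\le\max\{1,(4/3)^J\Lambda\}<1/\alpha$.

*Remaining in the trap.* Consider $s=\lfloor(\log m)/(4d)\rfloor$ uniformly random probes. Under fair outcomes, $\Lambda$ is a mean-one martingale. The characters $z\mapsto(-1)^{h\cdot z}$ are orthogonal, so
$$
\operatorname{Var}(\Lambda_s)=\frac{(1+4\varepsilon^2)^s-1}m\le m^{-1/2}. \tag{8}
$$
By Kolmogorov's inequality, $\Lambda$ leaves $(6/7,8/7)$ within $s$ probes with probability at most $49m^{-1/2}$. Its value on leaving is below $\frac87\cdot\frac32<2$. Under the mixture of alternatives, the exit probability is thus at most $98m^{-1/2}<1/2$.

The rule's cost is therefore at least $s/(4\sqrt{J+1})$. Take the largest admissible $J$. Then $J+1\le Cb$ and $s\ge m\log m/(C\alpha)$. Divide by $\mathrm{OPT}\le Cb$. ∎

**The gate does not prevent the failure.** Algorithm 1 of Choudhary (2026) has a horizon $T$ and a protected target $\mu$. Before rejection, it overrides its base policy with ED whenever $B_t=\sum_a\mu(a)\mathrm{ED}_t(a)\ge b/T$, and also at random floor steps.

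**Corollary 5 (Overrides can remove power).** *Fix $\alpha$, take the instance above with $J=0$, and let $\mu(\star)\le1/2$. For all large $k$ there is a horizon $T\asymp N\log N$ at which the gated rule, with detector (1) and any base policy, rejects with probability $O(N^{-1/2})$ under every alternative. Greedy working-model information gain, with the same detector and no overrides, rejects after $O(\log(1/\alpha))$ observations on average.*

*Proof.* Take $T=s$. While $|\Lambda-1|<1/7$ and only probes have been played, $\omega_t\ge1/2$, so $B_t\ge d/4$. This exceeds $b/T$ for large $k$. The gate therefore stays open until $\Lambda$ exits, and the exit probability is at most $98m^{-1/2}$.

Flipping the outcomes of the probes with $h_0\cdot z$ odd maps each $h$ to $h+h_0$ and preserves $\Lambda$. The exit probability is hence the same under every alternative. Finally, the working laws differ only at $\star$, so greedy information gain always plays $\star$. ∎

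This is an acquisition failure. By (8) and the exit bounds, the gated rule's transcript under the mixture of alternatives is within total variation $O(N^{-1/4})$ of its transcript under $\theta_+$. No level-$\alpha$ test of those data has average power above $\alpha+O(N^{-1/4})$.

## 6 Repairing the target score

Return to the general setting of Section 3 and set $\lambda=1/b$. Let $q_t$ be the predictive of $w_t$. For each label $j$, define a distribution on its rivals by
$$v_t^j(g)\propto L_{g,t}^{\lambda}\,\mathbf 1\{j(g)\ne j\}.$$

**Algorithm 1 (Tempered falsification rule).** Until (1) holds:

1. Compute $U_t(a)=\mathbb E_{h\sim w_t}\mathrm{KL}(h_a\|q_{t,a})$.
2. If some label $j$ has $w_t$-mass at least $3/4$, set $G_t(a)=\mathbb E_{g\sim v_t^j}\psi_\lambda(q_{t,a},g_a)$. Otherwise set $G_t(a)=0$.
3. Play an action maximizing $\{U_t(a)+G_t(a)\}/c(a)$.

In model checking, the condition in step 2 always holds. A step uses $O(N)$ evaluations of elementary functions per action and outcome.

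The score differs from ED in two ways. Rivals are averaged outside the divergence, so they cannot cancel. Also $\psi_\lambda\le\mathrm{KL}/b$, so evidence is measured as a fraction of the amount needed for rejection, while information about the truth keeps its full weight.

The analysis needs one inequality whose constants do not deteriorate as $\lambda\to0$.

**Proposition 6 (Changing the first argument).** *For $0<\lambda\le1/2$ and positive distributions $q,r,p$,*
$$
\psi_\lambda(q,p)\le2\psi_\lambda(r,p)+8\psi_{1/2}(q,r).
$$

*Proof.* Fix an outcome $y$, write $p$ for $p(y)$, and set $f(u)=(1-\lambda)u+\lambda p-u^{1-\lambda}p^\lambda$. Put $\zeta=(p/u)^\lambda$. Bernoulli's inequality gives $\lambda\zeta^{1/\lambda}\ge\lambda+(\zeta^2-1)/2$. Hence
$$
f(u)=u(1-\lambda+\lambda\zeta^{1/\lambda}-\zeta)\ge\tfrac12u(1-\zeta)^2,
\qquad f'(u)=(1-\lambda)(1-\zeta).
$$
Thus $\sqrt u\,|f'(u)|\le\sqrt{2f(u)}$, so $\sqrt f$ is $\sqrt2$-Lipschitz as a function of $\sqrt u$. It follows that
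$$f(q(y))\le2f(r(y))+4\big(\sqrt{q(y)}-\sqrt{r(y)}\big)^2.$$
Sum over $y$. ∎

**Theorem 7 (Logarithmic guarantee).** *For every instance of Section 3, Algorithm 1 is valid. Under any override mechanism and base policy, its charged cost is at most*
$$
C\log N\cdot\mathrm{OPT}.
$$

*Proof.* Validity follows from (1). Write $U_t,G_t$ for the scores at the action actually played, and put $S_t=U_t+G_t$. Proposition 2, with $w=w_t$ and $q=q_t$, shows that every step chosen by the rule satisfies
$$
c(a_{t+1})\le x_tS_t/\kappa. \tag{9}
$$

*A budget under each truth.* For $h\in\mathcal H$ define
$$
\gamma_{h,t}=\mathbb E_{g\sim v_t^{j(h)}}\psi_\lambda(h_{a_{t+1}},g_{a_{t+1}}),
\qquad
\Phi_t=\sum_{g:\,j(g)\ne j(h)}\Big(\frac{L_{g,t}}{L_{h,t}}\Big)^\lambda.
$$
Under $h$, given the past and the next action, $\Phi_{t+1}$ has mean $(1-\gamma_{h,t})\Phi_t$. Therefore $\Phi_t\exp(\sum_{s<t}\gamma_{h,s})$ is a nonnegative supermartingale whose initial value is at most $N$.

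Before $\tau$, some rival has $L_{g,t}>\alpha Q_t\ge\alpha L_{h,t}/N$. Hence $\Phi_t>(\alpha/N)^\lambda\ge1/(e\sqrt N)$. Since $\gamma_{h,t}\le1$, Ville's inequality gives
$$\mathbb P_h\Big(\sum_{t<\tau}\gamma_{h,t}>1+u\Big)\le eN^{3/2}e^{-u}.$$
Integrating over $u$,
$$
\mathbb E_h\sum_{t<\tau}\gamma_{h,t}\le3+\tfrac32\log N. \tag{10}
$$

*Charging a step to expensive truths.* Fix $x$ and consider a step with $w_t(\mathcal H_x)>1/2$. If $G_t>0$, the members of $\mathcal H_x$ that carry the leading label have posterior mass at least $1/4$. For each of them, Proposition 6 gives
$$G_t\le2\gamma_{h,t}+4\,\mathrm{KL}(h_{a_{t+1}}\|q_{t,a_{t+1}}).$$
Multiply by $w_t(h)$ and sum over these members. Whether or not $G_t$ vanishes, we obtain
$$
S_t\le17U_t+8\sum_{h\in\mathcal H_x}w_t(h)\gamma_{h,t}. \tag{11}
$$

Draw the truth from $\pi$. By Ville's inequality, $w_t(\mathcal H_x)$ ever exceeds $1/2$ with probability at most $2\pi(\mathcal H_x)$. From the first such time onward, the conditional expected sum of the $U_t$ is at most the current posterior entropy, hence at most $\log N$. Moreover,
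$$\mathbb E\sum_{t<\tau}w_t(h)\gamma_{h,t}=\pi(h)\,\mathbb E_h\sum_{t<\tau}\gamma_{h,t}.$$
Combining these facts with (10) and (11),
$$
\mathbb E\sum_{t<\tau}S_t\mathbf 1\{w_t(\mathcal H_x)>1/2\}\le\pi(\mathcal H_x)\,(46\log N+24).
$$
This holds whoever chooses the actions. Integrate over $x$ using (4), apply (9) on the rule's own steps, and take the infimum over reference procedures. ∎

Theorem 7 averages over the prior. A tempered variant gives a guarantee under each fixed truth.

**Corollary 8 (Fixed truths).** *In model checking, run Algorithm 1 with weights $w_t(h)\propto\sqrt{L_{h,t}}$, their predictive $q_t$, and $U_t(a)=\mathbb E_{h\sim w_t}\psi_{1/2}(q_{t,a},h_a)$. Under every $h\in\mathcal H$, the expected cost of its own steps is at most $C\log N\cdot\inf\max_{h'\in\mathcal H}T_{h'}$, where the infimum is over valid procedures.*

*Proof.* Proposition 2 gives (9) with $x_t$ replaced by $\max_{h'}T_{h'}$. Fix the truth $h$ and put $f_t=\mathbb E_{h'\sim w_t}\psi_{1/2}(h_a,h'_a)$ at $a=a_{t+1}$.

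Convexity gives $\psi_{1/2}(h_a,q_{t,a})\le f_t$. The Hellinger triangle inequality then gives $U_t\le4f_t$, and Proposition 6 gives $G_t\le2\gamma_{h,t}+8f_t$.

The sum $\sum_{h'\in\mathcal H}\sqrt{L_{h',t}/L_{h,t}}$ starts at $|\mathcal H|$ and never falls below one. At each step its conditional mean is $1-f_t$ times its current value. The argument for (10) gives $\mathbb E_h\sum_tf_t\le1+\log N$. Combine this with (10). ∎

## 7 Why the logarithm remains

We use the theorem of Dinur and Steurer (2014): for every $\eta>0$, approximating set cover on $n$ elements within a factor $(1-\eta)\log n$ is NP-hard. The reduction adapts the usual one for noiseless decision trees.

**Proposition 9 (Computational limit).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid procedure computable in randomized polynomial time per step has cost at most $\frac15\log N\cdot\mathrm{OPT}$ on all large model-checking instances, with $\alpha$ part of the input.*

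*Proof.* Take a set-cover instance with $n\ge2$ elements and optimum $k\le n$. Its elements index $\Theta$, and its sets are unit-cost actions. Put $\alpha=1/(10n)$ and $\delta=1/(20n^2)$. The single alternative $h$ has success probability $\delta$ everywhere. Law $\theta$ has success probability $1-\delta$ at sets containing $\theta$, and $\delta$ elsewhere.

Cycle through a minimum cover and reject when $L_{h,t}/\max_\theta L_{\theta,t}\ge1/\alpha$. Measure log likelihood ratios in units of $\log\{(1-\delta)/\delta\}\ge b$. A pass with no success raises each ratio by at least one unit. Other passes have probability at most $k\delta$ and lower each ratio by at most $k$ units. The walk with steps $+1$ and $-k$ has drift at least $0.9$, so Wald's identity gives $\mathrm{OPT}\le2k$.

Now simulate under $h$ a valid procedure with ratio $\rho$. The event that it rejects without playing a set containing $\theta$ has the same probability under $h$ and $\theta$, so this probability is at most $\alpha$. By Markov's inequality and a union bound, it plays a cover within $4\rho k$ steps with probability at least $\frac12-(n+1)\alpha\ge0.35$. For $\rho=\frac15\log(n+1)$ and large $n$, repeated simulation gives a randomized polynomial-time $0.9\log n$ approximation to set cover. ∎

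For universal inference, the logarithm is also unavoidable at a fixed level and with unlimited computation.

**Proposition 10 (Detector limit).** *For infinitely many $N$, there is a model-checking instance on which every policy, with any predictable probability numerator in $E_t$, has cost at least $\mathrm{OPT}\cdot\log N/(Cb)$.*

*Proof.* Use $2k$ unit-cost actions. The single alternative $h$ is fair everywhere. For each $k$-element set of actions, one working law has success probability $3/4$ on that set and $1/2$ elsewhere. Thus $N\le4^k$.

During the first $k$ steps, some working law agrees with $h$ at every action played. Hence $E_t\le Q_t/L_{h,t}$, whatever the numerator $Q_t$. Ville's inequality gives $\mathbb P_h(\tau\le k)\le\alpha$, so the cost is at least $0.9k$.

Uniformly random actions, with their identities discarded, yield independent $\mathrm{Ber}(1/2)$ outcomes under $h$ and $\mathrm{Ber}(5/8)$ outcomes under every working law. A one-sided sequential likelihood-ratio test is therefore valid and has cost at most $Cb$. ∎

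## 8 Discussion

For finite classes containing the truth, ED with an exploration floor eventually detects model error. Its worst-case delay is nevertheless polynomial in the library size and in $1/\alpha$. That delay comes from the target score: with the same detector, a different one-step score is within a logarithmic factor of every valid procedure. The two bounds for ED agree in order for fixed $\alpha$. Their dependence on the level still differs by up to $\log^{5/2}(1/\alpha)$.

The counterexample uses exact cancellation and the rule's random tie-breaking, so it does not show that such delays are common. The constant in Theorem 7 is far too large to predict performance at small budgets. That theorem bounds the cost of overrides under alternatives. It does not bound their cost under a correct model, and a gate that stops calling the rule can still prevent detection. Continuous nulls and truths outside the library are not covered. It remains open whether another detector permits a better polynomial-time ratio at a fixed level.

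## References

*Beyond KL divergence in sequential experiment design* (2026). arXiv:2612.34882.

Box, G. E. P. and Hill, W. J. (1967). Discrimination among mechanistic models. *Technometrics* 9.

Chakaravarthy, V. T., Pandit, V., Roy, S., Awasthi, P. and Mohania, M. K. (2011). Decision trees for entity identification: approximation algorithms and hardness results. *ACM Transactions on Algorithms* 7.

Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A. and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. *NeurIPS*.

Chen, Y., Hassani, S. H., Karbasi, A. and Krause, A. (2015). Sequential information maximization: when is greedy near-optimal? *COLT*.

Chen, Y., Hassani, S. H. and Krause, A. (2017). Near-optimal Bayesian active learning with correlated and noisy tests. *AISTATS*.

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics* 30.

Choudhary, R. (2026). Adaptive experimentation can hide model error: detection limits and falsification budgets. arXiv:2611.07529.

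Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. *STOC*.

Feige, U., Lovász, L. and Tetali, P. (2004). Approximating min sum set cover. *Algorithmica* 40.

Foster, D. J., Kakade, S. M., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

Gan, K., Jia, S. and Li, A. (2021). Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*.

Golovin, D., Krause, A. and Ray, D. (2010). Near-optimal Bayesian active learning with noisy observations. *NeurIPS*.

Gupta, A., Nagarajan, V. and Ravi, R. (2017). Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research* 42.

Kartik, D., Nayyar, A. and Mitra, U. (2022). Fixed-horizon active hypothesis testing. *IEEE Transactions on Automatic Control* 67.

Naghshvar, M. and Javidi, T. (2013). Active sequential hypothesis testing. *Annals of Statistics* 41.

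Navidi, F., Kambadur, P. and Nagarajan, V. (2020). Adaptive submodular ranking and routing. *Operations Research* 68.

Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research* 66.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *PNAS* 117.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics* 34.
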